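\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE Nonsmooth matrix factorization landscape:\\ two benign classes beyond rank one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-15mm}

\begin{abstract}
Symmetric $\ell_1$ factorization of a positive semidefinite rank-two matrix with nonnegative entries has no spurious second-order stationary points, provided the factor has at least two columns. This fails in rank three, and it fails without nonnegativity. A rectangular version holds for positive rank-two matrices with no proportional rows or columns. For positive semidefinite matrices of any rank and factors of any width, the same conclusion holds with high probability when the eigenvectors are uniformly random and the leading eigenvalues are separated by ratios that are a large enough power of the dimension.
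\end{abstract}

\section{Introduction}

Our main result is the following, where $|\cdot|_1$ denotes the sum of the absolute values of the entries.

\begin{theorem}
\label{thm:two}
Let $M\in\R^{n\times n}$ be positive semidefinite, with nonnegative entries and rank at most two. For every positive integer $k\geqslant\rank(M)$, the function
\begin{equation*}
\begin{array}{rccc}
f: & \R^{n\times k} & \longrightarrow & \R\\
   & X & \longmapsto & \frac12|XX^T-M|_1
\end{array}
\end{equation*}
has no spurious second-order stationary points. In contrast, $f$ has a spurious local minimum for some positive semidefinite $M$ with positive entries and $\rank(M)=k=3$, and for some positive semidefinite $M$ with entries of both signs and $\rank(M)=k=2$.
\end{theorem}

We call a point spurious when it does not minimize the function globally. The case where $M=uu^T$ and $k=1$ was first studied by Josz, Ouyang, Zhang, Lavaei and Sojoudi \cite{joszneurips2018}, who ruled out spurious strict local minima. The absence of spurious second-order stationary points in that case is due to Guan and So \cite{guan2024} and to Josz and Lai \cite{josz2024}. Theorem \ref{thm:two} contains their result. Indeed, if $D$ is diagonal with entries $\pm1$, then replacing $(M,X)$ by $(DMD,DX)$ leaves the landscape unchanged, and such a \emph{change of signs} makes $uu^T$ nonnegative.

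Much less is known in higher rank. Gong, Lai and Ma \cite{gong2026} describe the rectangular objective near the ground truth in the presence of outliers, but the global results in the literature concern rank one, as recorded in \cite{cai2026}. For the Frobenius norm, there are no spurious local minima in any rank \cite{baldi1989}. For the $\ell_1$-norm, Theorem \ref{thm:two} shows that nonnegative data guarantee this property exactly up to rank two. The sign condition is placed on the data, and $X$ is unconstrained. Nonnegativity constraints on the factor lead to a different problem, studied in rank one by Fattahi and Sojoudi \cite{fattahi2020}. In rank two, they can create spurious local minima even for the Frobenius norm \cite{zhang2025}.

Rectangular factorization of a nonzero rank-one matrix, with $k=1$, is free of spurious local minima exactly when no entry vanishes \cite[Theorem 1]{josz2022}. Our argument gives a sufficient condition of the same kind in rank two.

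\begin{theorem}
\label{thm:rect}
Let $M\in\R^{m\times n}$ have rank two and positive entries, and assume that no two rows and no two columns are proportional. For all $k\geqslant2$, the function $(X,Y)\in\R^{m\times k}\times\R^{n\times k}\mapsto|XY^T-M|_1$ has no spurious second-order stationary points.
\end{theorem}

Our last result replaces the sign condition by a spectral one. It covers every rank and every width $k$, including widths too small for an exact fit. Let $A_I$ denote the rows of a matrix $A$ indexed by $I$. When the principal submatrix $M_{II}$ is invertible, let $N(I):=M_I^TM_{II}^{-1}M_I$, with $N(\emptyset):=0$. This is the partial Cholesky approximation of $M$ with pivots $I$.

\begin{theorem}
\label{thm:gap}
There is an absolute constant $C>0$ with the following property. Let $n\geqslant2$ and $\rho\in(0,1)$, and let $q_1,\hdots,q_n$ be a uniformly random orthonormal basis of $\R^n$. With probability at least $1-\rho$, for all $k\geqslant1$ and all $\lambda_1\geqslant\cdots\geqslant\lambda_n\geqslant0$ such that
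\begin{equation*}
\lambda_{a+1}\leqslant(\rho/n)^C\lambda_a,\qquad a=1,\hdots,\min\{k+1,n-1\},
\end{equation*}
the function $f$ with $M=\sum_a\lambda_aq_aq_a^T$ has no spurious second-order stationary points. If in addition $\rank(M)>k$, then every second-order stationary point satisfies $XX^T=N(I)$, where $I$ is the zero set of the residual in the $\ell_1$ regression of $q_{k+1}$ on $q_1,\hdots,q_k$.
\end{theorem}

Letting $\rho\to0$ shows that, for almost every eigenbasis, sufficiently fast spectral decay removes all spurious local minima. By comparison, $\ell_1$ low-rank approximation of a general matrix is NP-hard already when $k=1$ \cite{gillis2018}. Best $\ell_1$ approximations that interpolate rows and columns were found for totally positive kernels by Micchelli and Pinkus \cite{micchelli1977} and for totally positive matrices by Pinkus \cite{pinkus2012}. Those results concern global minima. The gaps that we require are large, and we do not determine the landscape of well-conditioned random matrices. Nor do we treat gross outliers.

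Two ideas are borrowed from \cite{josz2022,josz2024}. At a stationary point, all the rows solve $\ell_1$ regression problems with a common design, and saddle points can be escaped along lines on which the signs of the residual are preserved. The step functions used there are one-dimensional. We replace them by an orientation argument in the plane (Lemma \ref{lemma:plane}). In the symmetric case, we then show that entire rows of the residual vanish and pass to a Schur complement.

\section{Proof of Theorem \ref{thm:two}}
\label{sec:two}

Our terminology is that of \cite{rockafellar2009}. Let $\sign(t):=\{t/|t|\}$ if $t\neq0$ and $\sign(0):=[-1,1]$, applied entrywise to vectors and matrices. Individual rows of matrices are viewed as column vectors and written $M_i,\Lambda_i,x_i,u_i$, and so on. The vector of ones is $\one$ and the canonical basis vectors are $e_i$. Throughout this section, $M$ is positive semidefinite.

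Let $E(X):=M-XX^T$, or simply $E$ when $X$ is fixed. The chain rule \cite[Theorem 10.6]{rockafellar2009} gives
\begin{equation*}
\partial f(X)=\{-\Lambda X~:~\Lambda\in\sign(E),~\Lambda^T=\Lambda\}.
\end{equation*}
A \emph{multiplier} at $X$ is a symmetric $\Lambda\in\sign(E)$ such that $\Lambda X=0$. The point $X$ is \emph{second-order stationary} if it admits a multiplier and
\begin{equation*}
d^2f(X|0)(W):=\liminf_{t\searrow0,~W'\to W}\frac{f(X+tW')-f(X)}{\frac12t^2}\geqslant0,\qquad\forall W\in\R^{n\times k}.
\end{equation*}
Every local minimum is second-order stationary. The last inequality is preserved when $f$ is restricted to an affine subspace through $X$.

Given a multiplier $\Lambda$ at $X$, consider the centrally symmetric polytope
\begin{equation*}
B:=\{z\in[-1,1]^n~:~X^Tz=0\}.
\end{equation*}
It contains the rows of $\Lambda$, and $Mz=Ez$ for all $z\in B$. Hence
\begin{equation}
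\label{eq:row}
|E_i|_1=\langle M_i,\Lambda_i\rangle=\max_{z\in B}|\langle M_i,z\rangle|,\qquad i=1,\hdots,n.
\end{equation}
The first assertion of Theorem \ref{thm:two} rests on five lemmas. A sixth one provides the counterexamples.

\begin{lemma}
\label{lemma:line}
Let $X$ be second-order stationary with multiplier $\Lambda$. If $\Lambda\in\sign(E(X+tW))$ for all small $t>0$, then $\langle\Lambda,WW^T\rangle\leqslant0$.
\end{lemma}

\begin{proof}
Since $\Lambda X=0$, for all small $t>0$ we have $2f(X+tW)=\langle\Lambda,E(X+tW)\rangle=2f(X)-t^2\langle\Lambda,WW^T\rangle$. Thus $0\leqslant d^2f(X|0)(W)\leqslant-\langle\Lambda,WW^T\rangle$.
\end{proof}

Nonnegativity of $M$ produces a nonnegative vector in the kernel of the multiplier, whatever the rank.

\begin{lemma}
\label{lemma:positive}
Assume that $M\neq0$ has nonnegative entries. Let $X$ be second-order stationary with multiplier $\Lambda$, and let $\phi:=XX^T\one$. If $|E_i|_1=|M_i|_1$, then $x_i=0$, and otherwise $\phi_i>0$. Moreover, $\phi\geqslant0$, $\phi\neq0$ and $\Lambda\phi=0$.
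\end{lemma}

\begin{proof}
By \eqref{eq:row},
\begin{equation}
\label{eq:phi}
\phi_i=\langle M_i,\one\rangle-\langle E_i,\one\rangle\geqslant|M_i|_1-|E_i|_1=\sum_{j}(1-\Lambda_{ij})M_{ij}\geqslant0.
\end{equation}
Hence $\phi_i>0$ unless $|E_i|_1=|M_i|_1$. Assume that this equality holds, so that $\Lambda_i\in\sign(M_i)$. If $M_{ii}=0$, then $M_i=0$, whence $E_i=0$ and $x_i=0$. If $M_{ii}>0$, then $\Lambda_{ii}=1$. Let $W:=-e_ix_i^T$ and $t\in[0,1]$. The matrices $E(X+tW)$ and $E$ only differ in row and column $i$, where each new entry is a convex combination of $E_{ij}$ and $M_{ij}$. Thus $\Lambda\in\sign(E(X+tW))$, and Lemma \ref{lemma:line} yields $\langle x_i,x_i\rangle\leqslant0$.

Clearly $\Lambda\phi=0$. If $\phi=0$, then $X=0$ by the above. Choose $i$ with $M_{ii}>0$. Then $\Lambda_{ii}=1$, and $W:=e_ie_1^T$ contradicts Lemma \ref{lemma:line}.
\end{proof}

When $M_{II}$ is invertible, the Schur complement $M-N(I)$ is positive semidefinite, has rank equal to $\rank(M)-|I|$, and vanishes on the rows and columns indexed by $I$.

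\begin{lemma}
\label{lemma:schur}
Let $X$ be second-order stationary with multiplier $\Lambda$. Assume that $E_I=0$ and that $M_{II}$ is invertible. Then $|I|\leqslant k$. If $|I|=k$, then $XX^T=N(I)$. If $|I|<k$, then $XX^T=N(I)+YY^T$ for some $Y\in\R^{n\times(k-|I|)}$ with $Y_I=0$ which is second-order stationary for the data matrix $M-N(I)$, with the same multiplier $\Lambda$.
\end{lemma}

\begin{proof}
Since $X_IX_I^T=M_{II}$, the rows of $X_I$ are linearly independent. Multiplying $X$ on the right by an orthogonal matrix affects neither the assumptions nor the conclusion. We may thus write $X=(\Psi~~Y)$ with $\Psi_I$ square and invertible and $Y_I=0$. From $M_I=X_IX^T=\Psi_I\Psi^T$ we get $\Psi\Psi^T=N(I)$. The objective with data $M-N(I)$ is the restriction of $f$ obtained by fixing $\Psi$. Its residual at $Y$ is $E$, and $\Lambda Y=0$.
\end{proof}

The next lemma is where dimension two comes in.

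\begin{lemma}
\label{lemma:plane}
Let $u_1,\hdots,u_n\in\R^2$ lie in an open half-plane whose boundary contains the origin, and let $g_1,\hdots,g_n\in\R^2$ satisfy $\langle u_i,g_i\rangle\geqslant|\langle u_i,g_j\rangle|$ for all $i,j$. Assume that $\sum_i\phi_ig_i=0$ for some $\phi\geqslant0$ with nonempty support $L$. Assume also that, for each $i\notin L$, the numbers $\det(u_i,u_j)$, $j\in L$, are all positive or all negative. Then $g_1,\hdots,g_n$ lie on a line through the origin.
\end{lemma}

\begin{proof}
If $\langle u_i,g_i\rangle=0$ for some $i$, then every $g_j$ is orthogonal to $u_i\neq0$. Assume therefore that $\langle u_i,g_i\rangle>0$ for all $i$. In particular, no $g_i$ vanishes. We have
\begin{equation}
\label{eq:det}
\det(u_i,u_j)\det(g_i,g_j)=\langle u_i,g_i\rangle\langle u_j,g_j\rangle-\langle u_i,g_j\rangle\langle u_j,g_i\rangle\geqslant0.
\end{equation}
Sweep the half-plane counterclockwise, stop at the first ray that contains some $u_i$ with $i\in L$, and let $A\subset L$ collect the indices on that ray. Then $\det(u_i,u_j)>0$, and so $\det(g_i,g_j)\geqslant0$, for all $i\in A$ and $j\in L\setminus A$. The vector
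\begin{equation*}
g:=\sum_{i\in A}\phi_ig_i=-\sum_{j\in L\setminus A}\phi_jg_j
\end{equation*}
has a positive inner product with the direction of the ray, hence $L\setminus A\neq\emptyset$. Now
\begin{equation*}
0=\det(g,-g)=\sum_{i\in A}\sum_{j\in L\setminus A}\phi_i\phi_j\det(g_i,g_j),
\end{equation*}
so every term vanishes and the vectors $g_j$, $j\in L$, span a line. If $i\notin L$, then by \eqref{eq:det} the numbers $\det(g_i,g_j)$, $j\in L$, are all nonnegative or all nonpositive. Since $\sum_{j\in L}\phi_j\det(g_i,g_j)=0$, they vanish, and $g_i$ lies on the same line.
\end{proof}

\begin{lemma}
\label{lemma:pivot}
Assume that $M\neq0$ has nonnegative entries and rank at most two. If $X$ is second-order stationary, then $E_i=0$ for some $i$ such that $M_{ii}>0$.
\end{lemma}

\begin{proof}
If $M_{ii}=0$, then $M_i=0$, so that $E_i=0$ by \eqref{eq:row} and $x_i=0$. Deleting such indices yields a second-order stationary point of a smaller problem. We may thus assume that $M_{ii}>0$ for all $i$. Suppose, for a contradiction, that no row of $E$ vanishes. Let $\Lambda$ be a multiplier and $\phi:=XX^T\one$. Write $M=UU^T$ with $U\in\R^{n\times2}$. The rows $u_i$ lie in an open half-plane because $\langle u_i,U^T\one\rangle=|M_i|_1>0$.

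We begin with two facts about an index $i$ such that $\phi_i=0$.
\begin{enumerate}
\item[(a)] If $u_j$ is parallel to $u_i$, then $\phi_j=0$. Indeed, $M_j$ is then a positive multiple of $M_i$. By Lemma \ref{lemma:positive}, $|E_i|_1=|M_i|_1$. By \eqref{eq:row}, $|E_j|_1=|M_j|_1$ as well, and Lemma \ref{lemma:positive} gives $x_j=0$.
\item[(b)] There exists $l$ such that $\phi_l>0$ and $\langle u_i,u_l\rangle=0$. Otherwise, \eqref{eq:phi} would give $\Lambda_{il}=1$ on the support of $\phi$, whereas $\Lambda\phi=0$.
\end{enumerate}
For such $i$ and $l$, every $u_j$ lies in the quadrant spanned by $u_i$ and $u_l$, as $M$ is nonnegative. By (a), the numbers $\det(u_i,u_j)$ with $\phi_j>0$ are thus nonzero and have the same sign.

We next construct a multiplier of rank one. Let $g_i:=U^T\Lambda_i$. Then $\langle u_i,g_j\rangle=\langle M_i,\Lambda_j\rangle$ and $\sum_i\phi_ig_i=U^T\Lambda\phi=0$. In view of \eqref{eq:row}, Lemma \ref{lemma:plane} applies. Let $g$ be the longest of the $g_i$'s, which is nonzero as $E\neq0$, and let $\tau\in B$ be the corresponding row of $\Lambda$. We have $\Lambda U=\sigma g^T$ for some $\sigma\in[-1,1]^n$. Since $X^T\Lambda=0$, we get $\sigma\in B$. By \eqref{eq:row} and the Cauchy--Schwarz inequality,
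\begin{equation*}
|E|_1=\sum_i\langle u_i,g_i\rangle=\sigma^TM\tau\leqslant\sqrt{\sigma^TM\sigma}\sqrt{\tau^TM\tau}=\sqrt{\sigma^TE\sigma}\sqrt{\tau^TE\tau}.
\end{equation*}
Both $\sigma^TE\sigma$ and $\tau^TE\tau$ are at most $|E|_1$. Hence $\sigma^TE\sigma=|E|_1$, that is, $\sigma\sigma^T$ is a multiplier. As no row of $E$ vanishes, $\sigma\in\{\pm1\}^n$. Both signs occur because $\langle\sigma,\phi\rangle=0$.

It remains to find a direction that contradicts Lemma \ref{lemma:line}. Let $s:=M\sigma/\sqrt{\sigma^TM\sigma}$. Since $(M\sigma)_i=(E\sigma)_i=\sigma_i|E_i|_1$, we have $\sigma_is_i>0$ for all $i$. As $s$ is the image under $U$ of a unit vector of $\R^2$, there exists $\psi\in\R^n$ such that $M=ss^T+\psi\psi^T$. Whenever $\sigma_i\neq\sigma_j$, we have $\psi_i\psi_j=M_{ij}-s_is_j>0$. The entries of $\psi$ are therefore nonzero and have the same sign, which we may take to be positive. Define
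\begin{equation*}
w_i:=\phi_i/\psi_i\geqslant0\qquad\text{and}\qquad W:=\psi\one^TX-\diag(w)X.
\end{equation*}
Then
\begin{subequations}
\begin{align}
\frac{d}{dt}\Big|_{t=0}E(X+tW)_{ij}&=(w_i+w_j)\langle x_i,x_j\rangle-\psi_i\phi_j-\phi_i\psi_j\label{eq:da}\\
&=(w_i+w_j)(\langle x_i,x_j\rangle-\psi_i\psi_j)\label{eq:db}\\
&=(w_i+w_j)(s_is_j-E_{ij}).\label{eq:dc}
\end{align}
\end{subequations}
Here \eqref{eq:da} uses $XX^T\one=\phi$, \eqref{eq:db} uses $\phi_i=w_i\psi_i$, and \eqref{eq:dc} uses $E=ss^T+\psi\psi^T-XX^T$.

Let $E_{ij}=0$. We claim that $w_i+w_j>0$. If not, $x_i=x_j=0$ by Lemma \ref{lemma:positive}, so $\langle u_i,u_j\rangle=E_{ij}=0$. The vector $u_l$ given by (b) is then parallel to $u_j$, and (a) yields $\phi_l=0$, which is false. Consequently, the derivative in \eqref{eq:dc} is nonzero and has the sign of $\sigma_i\sigma_j$ whenever $E_{ij}=0$. This remains true for all $W'$ close to $W$, and we can choose one such that $W'^T\sigma\neq0$. Then $\sigma\sigma^T\in\sign(E(X+tW'))$ for all small $t>0$, while $\langle\sigma\sigma^T,W'W'^T\rangle>0$. This contradicts Lemma \ref{lemma:line}.
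\end{proof}

The first assertion of Theorem \ref{thm:two} follows by induction on $\rank(M)$. Let $X$ be second-order stationary. If $M=0$, then $E=0$ by \eqref{eq:row}. Otherwise, apply Lemma \ref{lemma:schur} to the singleton $I$ given by Lemma \ref{lemma:pivot}. If $k=1$, then $M$ has rank one and $XX^T=N(I)=M$. If $k\geqslant2$, then $Y$ is second-order stationary for $M-N(I)$. This matrix has rank at most one, so it is nonnegative after a change of signs. By induction $YY^T=M-N(I)$, and again $XX^T=M$.

The following lemma proves the second assertion.

\begin{lemma}
\label{lemma:example}
Let $v_i:=(\cos(\pi i/6),\sin(\pi i/6))$ for $i=1,\hdots,12$. If $M_{ij}=2+\langle v_i,v_j\rangle$ and $k=3$, then the rows $x_i=((-1)^iv_i,\sqrt2)$ form a spurious local minimum of $f$. If $M_{ij}=\langle v_i,v_j\rangle$ and $k=2$, then so do the rows $(-1)^iv_i$.
\end{lemma}

\begin{proof}
In both cases $M$ is positive semidefinite of rank $k$, so $\min f=0$. The second objective is obtained from the first by fixing the third column, so it suffices to treat the first. Indices are taken modulo $12$. The entry $E_{ij}=(1-(-1)^{i-j})\langle v_i,v_j\rangle$ only depends on $i-j$. We list its values and define $\Lambda$ as follows:
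\begin{equation*}
\begin{array}{c|ccccccc}
i-j & 0 & \pm1 & \pm2 & \pm3 & \pm4 & \pm5 & 6\\ \hline
E_{ij} & 0 & \sqrt3 & 0 & 0 & 0 & -\sqrt3 & 0\\
\Lambda_{ij} & \sqrt3/2 & 1 & \sqrt3/2 & 0 & -\sqrt3/2 & -1 & -\sqrt3/2
\end{array}
\end{equation*}
In particular, $f(X)>0$ and $\Lambda\one=0$. By symmetry, $\sum_j\Lambda_{ij}(-1)^{i-j}v_j$ is parallel to $v_i$, and its inner product with $v_i$ is $\frac{\sqrt3}{2}(1+4\cdot\frac12+1)-4\cdot\frac{\sqrt3}{2}=0$. Thus $\Lambda$ is a multiplier. Let $Z$ be the set of pairs such that $E_{ij}=0$. Since $|\Lambda_{ij}|\leqslant\sqrt3/2$ on $Z$, there is a constant $c$ such that, for all $W$,
\begin{align*}
2f(X+W)&\geqslant\langle\Lambda,E(X+W)\rangle+\big(1-\tfrac{\sqrt3}{2}\big)\sum_{(i,j)\in Z}|E(X+W)_{ij}|\\
&\geqslant2f(X)+\big(1-\tfrac{\sqrt3}{2}\big)\sum_{(i,j)\in Z}|(XW^T+WX^T)_{ij}|-c\langle W,W\rangle.
\end{align*}
Among the matrices $(X+W)R$ with $R$ orthogonal, the closest to $X$ in Frobenius norm makes $X^T(X+W)R$ symmetric. We may thus assume that $X^TW$ is symmetric. By homogeneity and compactness, it is enough to show that the last sum vanishes for such $W$ only if $W=0$.

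Assume that it vanishes. The rows $x_i$ with even index span $\R^3$, and all pairs of even indices belong to $Z$. Hence the even rows of $W$ are $w_i=Ax_i$ for some skew-symmetric $A$. Likewise, $w_j=A'x_j$ for all odd $j$, with $A'$ skew-symmetric. Write $(A-A')x=\omega\times x$ with $\omega\in\R^3$. For even $i$ and $j=i\pm3$, we get
\begin{equation*}
0=\langle w_i,x_j\rangle+\langle x_i,w_j\rangle=\det(\omega,x_i,x_j).
\end{equation*}
The vectors $x_{i-3},x_i,x_{i+3}$ are linearly independent, being distinct points of a circle in a plane that avoids the origin. So $\omega$ is parallel to $x_i$ for every even $i$, and $\omega=0$. Thus $W=XA^T$, and $\langle W,W\rangle=\langle X^TW,A^T\rangle=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:rect}}

Let $(X,Y)$ be a stationary point such that $E:=M-XY^T\neq0$. By the chain rule, there exists $\Lambda\in\sign(E)$ with $\Lambda Y=0$ and $\Lambda^TX=0$. We construct a smooth curve $(X_t,Y_t)$ starting at $(X,Y)$ whose residual $E(t):=M-X_tY_t^T$ satisfies $|E(t)|_1\leqslant|E|_1-ct^2$ for some $c>0$ and all small $t>0$. The second subderivative is then negative at the initial velocity of the curve.

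Relations \eqref{eq:row} and \eqref{eq:phi} remain valid with $B:=\{z\in[-1,1]^n:Y^Tz=0\}$ and $\phi:=XY^T\one$. Consider first the case where $\phi_i=0$ for some $i$. As $M$ is positive, \eqref{eq:phi} gives $\Lambda_i=\one$. Then $Y^T\one=0$ and $\phi=0$, so that $\Lambda=\one\one^T$. In particular, $X^T\one=0$ and $E$ is nonnegative. Let
\begin{equation*}
X_t:=(1-t)X+\epsilon t\one e_1^T,\qquad Y_t:=Y+\epsilon t\one e_1^T.
\end{equation*}
If $E_{ij}=0$, then the derivative of $E(t)_{ij}$ at $t=0$ tends to $M_{ij}>0$ as $\epsilon\to0$. For a small fixed $\epsilon>0$ and all small $t>0$, the matrix $E(t)$ is thus nonnegative, and $|E(t)|_1=\one^TE(t)\one=|E|_1-mn\epsilon^2t^2$.

From now on, all the entries of $\phi$ are positive. Write $M=UV^T$ where $U$ and $V$ have two columns, and let $g_i:=V^T\Lambda_i$. We have $\langle u_i,v_1\rangle>0$ and $\sum_i\phi_ig_i=0$, so Lemma \ref{lemma:plane} applies. As in the proof of Lemma \ref{lemma:pivot}, $\Lambda V=\sigma g^T$ where $\sigma\in[-1,1]^m$ and $g=V^T\tau\neq0$ for some row $\tau$ of $\Lambda$. It follows that
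\begin{equation*}
X^T\sigma=0,\qquad Y^T\tau=0,\qquad|E|_1=\sigma^TM\tau=\sigma^TE\tau.
\end{equation*}
Hence $\sigma\tau^T\in\sign(E)$. Let $a:=M\tau=E\tau$ and $b:=M^T\sigma=E^T\sigma$. Then $a_i=\sigma_i|E_i|_1$, so $a_i=0$ if row $i$ of $E$ vanishes, and otherwise $a_i$ has the sign of $\sigma_i\in\{\pm1\}$. The same holds for $b$, $\tau$ and the columns of $E$. Since $a=Ug$ and no two rows of $U$ are proportional, $a$ has at most one zero entry. We call its index $\xi$ if it exists. Likewise, $b$ has at most one zero entry, with index $\eta$.

Let $S:=ab^T/|E|_1$. The range of $M-S$ lies in that of $M$ and is orthogonal to $\sigma$. Hence $M-S=\psi\chi^T$ has rank one, and $\langle\chi,\tau\rangle=0$ because $(M-S)\tau=0$. The entries of $b$ are neither all positive nor all negative, since $\tau=\pm\one$ would imply $\phi=0$. So there is a nonzero $z\geqslant0$ orthogonal to $b$. As $\psi\langle\chi,z\rangle=Mz$ has positive entries, we may assume that $\psi$ does too.

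Let $\mu:=y_\eta$ if $\eta$ exists, and $\mu:=Y^T\one$ otherwise. Then $X\mu$ is either a column of $M$ or $\phi$, so $X\mu=D\psi$ for some positive diagonal matrix $D$. Choose $p,q\in\R^k$ such that $\langle p,q\rangle>0$, with $\langle p,y_\eta\rangle=0$ if $\eta$ exists and $\langle q,x_\xi\rangle=0$ if $\xi$ exists. This is possible because $k\geqslant2$. Indeed, if at most one of the indices exists, take $p=q$. If both do, then $\langle x_\xi,y_\eta\rangle=M_{\xi\eta}\neq0$. A nonzero $p$ orthogonal to $y_\eta$ is then not parallel to $x_\xi$, and its projection onto $x_\xi^\perp$ is a suitable $q$. Define
\begin{equation*}
X_t:=(\mathrm{Id}+tD)^{-1}(X+\epsilon t\,ap^T),\qquad Y_t:=Y+t\chi\mu^T+\epsilon t\,bq^T.
\end{equation*}
Using $X\mu\chi^T=D(M-S)$, we find
\begin{equation*}
(\mathrm{Id}+tD)E(t)=E+tDS-\epsilon t\,(Xq)b^T-\epsilon t\,a(Y_tp)^T.
\end{equation*}
Row $\xi$ and column $\eta$ of the right-hand side vanish, by the choice of $p$, $q$ and $\mu$. At every other position, $\sigma_i\tau_j\in\{\pm1\}$ and $\sigma_i\tau_j(DS)_{ij}>0$. If $|\epsilon|$ is small, we thus have $\sigma\tau^T\in\sign(E(t))$ for all small $t>0$, and
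\begin{align*}
|E(t)|_1&=\sigma^TM\tau-\langle X_t^T\sigma,Y_t^T\tau\rangle\\
&=|E|_1-t^2\big(\epsilon^2|E|_1^2\langle p,q\rangle-\epsilon|E|_1\langle X^TD\sigma,q\rangle\big)+o(t^2).
\end{align*}
Taking a small $\epsilon\neq0$ such that $\epsilon\langle X^TD\sigma,q\rangle\leqslant0$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:gap}}

We return to the notation of Section \ref{sec:two}, with $n\geqslant2$. Let $Q^{(j)}\in\R^{n\times j}$ have columns $q_1,\hdots,q_j$, and let $\delta\in(0,1)$. We say that the basis is \emph{$\delta$-nondegenerate} if, for every $j=0,\hdots,n-1$, there exist
\begin{equation*}
s\in q_{j+1}+\range(Q^{(j)})\qquad\text{and}\qquad\sigma\in\sign(s)\cap\range(Q^{(j)})^\perp
\end{equation*}
such that $I:=\{i:s_i=0\}$ has $j$ elements and
\begin{enumerate}
\item[(i)] $|s_i|\geqslant\delta$ for all $i\notin I$;
\item[(ii)] $|\sigma_i|\leqslant1-\delta$ for all $i\in I$;
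\item[(iii)] all the singular values of $Q^{(j)}_I$ are at least $\delta$.
\end{enumerate}
By linear programming duality, $s$ minimizes $|\cdot|_1$ over $q_{j+1}+\range(Q^{(j)})$. By (ii) and (iii), it is the only minimizer. We write $I_j$ for the set $I$ when its dependence on $j$ matters. Theorem \ref{thm:gap} follows from the next two lemmas, with $C:=19C_0$.

\begin{lemma}
\label{lemma:deterministic}
There is an absolute constant $C_0\geqslant1$ such that the following holds. Assume that the basis is $\delta$-nondegenerate and that $\lambda_{a+1}\leqslant\epsilon\lambda_a$ for $a=1,\hdots,\min\{k+1,n-1\}$, where $\epsilon:=(\delta/n)^{C_0}$. Then every second-order stationary point $X$ is a global minimum. It satisfies $XX^T=M$ if $\rank(M)\leqslant k$, and $XX^T=N(I_k)$ otherwise.
\end{lemma}

\begin{proof}
In this proof, $O(t)$ stands for a number, vector or matrix whose entries are bounded in absolute value by $(n/\delta)^ct$, for an absolute constant $c$ that does not depend on $C_0$. We use a fixed number of such estimates. By taking $C_0$ large, each $O(\epsilon)$ term below can thus be made smaller than $\delta^2/(4n)$.

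Let $X$ be second-order stationary with multiplier $\Lambda$, and assume that $F:=|E|_1>0$. We first locate $F$ among the eigenvalues. If $X^Tz=0$, then $\lambda_a|\langle q_a,z\rangle|=|\langle q_a,Ez\rangle|\leqslant F|z|_\infty$. Applying this to the rows of $\Lambda$, and then to $z=\Lambda q_a$, gives
\begin{equation}
\label{eq:small}
\lambda_a|\Lambda q_a|_\infty\leqslant F\qquad\text{and}\qquad\lambda_a^2|q_a^T\Lambda q_a|\leqslant F^2.
\end{equation}
Also, $|q_a^T\Lambda q_a|\leqslant|q_a|_1^2\leqslant n$. Let $j$ be the number of eigenvalues greater than $2nF$. Then
\begin{equation}
\label{eq:value}
F=\langle\Lambda,M\rangle=\sum_a\lambda_aq_a^T\Lambda q_a\leqslant\frac{jF}{2n}+n\sum_{a>j}\lambda_a,
\end{equation}
so that $j<n$ and $F\leqslant2n^2\lambda_{j+1}$. Moreover, $j\leqslant k$. Otherwise some unit vector $z\in\range(Q^{(j)})$ would satisfy $X^Tz=0$, and $F\geqslant z^TEz=z^TMz>2nF$.

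Rescale $M$ and $X$ so that $\lambda_{j+1}=1$. Then $1/(2n)\leqslant F\leqslant2n^2$. Since $j\leqslant k$, we have $\lambda_a\geqslant1/\epsilon$ for $a\leqslant j$ and $\lambda_a\leqslant\epsilon$ for $a\geqslant j+2$. Write $Q:=Q^{(j)}$ and $q:=q_{j+1}$, and let $s,\sigma,I$ be associated with $j$. Note that $|s|_1=\langle\sigma,q\rangle\leqslant\sqrt n$. From \eqref{eq:small} and the equalities in \eqref{eq:value},
\begin{equation}
\label{eq:level}
\Lambda Q=O(\epsilon)\qquad\text{and}\qquad F=q^T\Lambda q+O(\epsilon)=s^T\Lambda s+O(\epsilon).
\end{equation}

We next show that $\Lambda$ is close to $\sigma\sigma^T$. Let $\tau$ maximize $\langle q,\cdot\rangle$ over $B$, and let $b:=\langle q,\tau\rangle$. The rows of $\Lambda$ lie in $B$, so $\Lambda q\in bB$ and $q^T\Lambda q\leqslant b^2$. Therefore
\begin{equation*}
b^2+O(\epsilon)\geqslant F\geqslant\sigma^TE\tau=\sigma^TM\tau=b|s|_1+O(\epsilon),
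\end{equation*}
where the last equality uses $Q^T\sigma=0$. The first inequality gives $b^2\geqslant1/(4n)$. Dividing by $b$, we obtain $b\geqslant|s|_1+O(\epsilon)$, and then $F\geqslant|s|_1^2+O(\epsilon)$. Together with \eqref{eq:level}, this yields
\begin{equation*}
\sum_{i,l\notin I}|s_i||s_l|(1-\sigma_i\sigma_l\Lambda_{il})=|s|_1^2-s^T\Lambda s\leqslant O(\epsilon).
\end{equation*}
All the terms are nonnegative. By (i), the entries of $\Delta:=\Lambda-\sigma\sigma^T$ with both indices outside $I$ are $O(\epsilon)$. We also have $\Delta Q=O(\epsilon)$. By (iii), a row of $\Delta$ that is $O(\epsilon)$ outside $I$ is then $O(\epsilon)$ on $I$ as well. This applies first to the rows outside $I$, and then, by symmetry of $\Delta$, to the rows in $I$. Thus
\begin{equation}
\label{eq:close}
\Lambda=\sigma\sigma^T+O(\epsilon).
\end{equation}
By (ii), $|\Lambda_{il}|<1$ for all $i\in I$ and all $l$. Since $\Lambda\in\sign(E)$, we obtain the exact relation $E_I=0$.

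By (iii), the eigenvalues of $M_{II}$ are at least $\delta^2/\epsilon$, so $M_{II}^{-1}=O(\epsilon)$. We now compute $S:=M-N(I)$. Define the matrix $P=O(1)$ by $Pz:=z-QQ_I^{-1}z_I$. It annihilates $Q$ and fixes the vectors that vanish on $I$. Hence $Pq=s$, $PM=sq^T+O(\epsilon)$ and
\begin{equation*}
S=PSP^T=PMP^T-(PM_I^T)M_{II}^{-1}(PM_I^T)^T=ss^T+O(\epsilon).
\end{equation*}
After a change of signs, we may assume that $s_i\geqslant\delta$, and so $\sigma_i=1$, for all $i\notin I$. Then $S_{il}>0$ if $i,l\notin I$, and $S_{il}=0$ otherwise.

Suppose that $j<k$. Lemma \ref{lemma:schur} gives a second-order stationary point $Y$ for $S$, with multiplier $\Lambda$ and $Y_I=0$. By Lemma \ref{lemma:positive}, $\phi:=YY^T\one$ is a nonzero nonnegative vector in the kernel of $\Lambda$, and it vanishes on $I$. This is impossible, since \eqref{eq:close} gives $\Lambda_{il}>0$ for all $i,l\notin I$. Hence $j=k$, so that $\rank(M)>k$ and $XX^T=N(I_k)$ by Lemma \ref{lemma:schur}.

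If $\rank(M)\leqslant k$, then the assumption $F>0$ has led to a contradiction, so $XX^T=M$. If $\rank(M)>k$, then $F>0$ always holds and all second-order stationary points have the same product $N(I_k)$. One of them is a global minimum because $f$ is coercive, so they all are.
\end{proof}

The final lemma is proved by varying one random parameter at a time, in the spirit of the gap estimates of Beier and V\"ocking \cite{beier2006}.

\begin{lemma}
\label{lemma:random}
A uniformly random orthonormal basis of $\R^n$ is $(\rho/n)^{18}$-nondegenerate with probability at least $1-\rho$.
\end{lemma}

\begin{proof}
Generate the basis by applying the Gram--Schmidt process to the columns of a standard Gaussian matrix. Fix $j$, let $V$ consist of the first $j$ columns of that matrix, and let $y$ be the next one. Consider the dual linear programs
\begin{equation*}
\min_{c\in\R^j}|y-Vc|_1=\max\{\langle y,z\rangle~:~z\in[-1,1]^n,~V^Tz=0\}.
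\end{equation*}
A residual $r=y-Vc$ and a dual feasible point $\sigma$ are both optimal if and only if $\sigma\in\sign(r)$. Almost surely, any $j$ rows of $V$ are linearly independent, and so are any $j+1$ rows of $(V~y)$. If $j\geqslant1$, it also holds almost surely that no signed sum of $n-j+1$ rows of $V$ lies in the span of the other $j-1$ rows. Hence $r$ has at most $j$ zeros, and $\sigma$ has at least $j$ entries in $(-1,1)$. Both index sets thus equal a set $I$ of size $j$, which is the same for all optimal pairs. It follows that $r$ and $\sigma$ are unique.

Let $t:=\rho/(5n^3)$. For each $i$, we exclude three events. In each case we fix all the random parameters but one, and disregard the null set on which uniqueness fails.
\begin{enumerate}
\item[(a)] The event $0<|r_i|\leqslant t$ has probability at most $t$. Indeed, if $r_i>0$, then increasing $y_i$ leaves the optimal $c$ unchanged. The values of $y_i$ such that $0<r_i\leqslant t$ thus lie in an interval of length $t$. The same holds for $-t\leqslant r_i<0$, and the Gaussian density is less than $1/2$.
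\item[(b)] The event $1-t<|\sigma_i|<1$ has probability at most $2t\sqrt n$. Let $R$ be the Euclidean length of row $i$ of $(V~y)$, which is independent of its direction. If $|\sigma_i|<1$, then $r_i=0$, and increasing $R$ to $R'$ merely replaces $\sigma_i$ by $\sigma_iR/R'$. So the event confines $\log R$ to an interval of length $-\log(1-t)\leqslant2t$. With $d:=j+1$, the maximum of the density of $\log R$ is $2(d/2)^{d/2}e^{-d/2}/\Gamma(d/2)$, which is at most $\sqrt{d/\pi}$ by Stirling's inequality.
\item[(c)] Let $J$ be the set of values of $y_i$ for which some dual solution satisfies $|\sigma_i|\leqslant1-t$. Dual solutions are subgradients of the optimal value, a convex function of $y$. Hence $\sigma_i$ is nondecreasing in $y_i$ and $J$ is an interval. The event that $y_i\in J$ while $y_i+t\notin J$ or $y_i-t\notin J$ thus has probability at most $t$.
\end{enumerate}
We also exclude the event $|y|_1>1/t$, which has probability at most $nt$ by Markov's inequality. Summing over $i$ and $j$, the total excluded probability is at most $n^2(3+2\sqrt n)t\leqslant\rho$.

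Assume that none of these events occurs. We have $y\in\nu q_{j+1}+\range(V)$ with $0<\nu\leqslant1/t$. The vector $s:=r/\nu$ thus satisfies $|s_i|\geqslant t^2$ outside $I$, while $|\sigma_i|\leqslant1-t$ on $I$. It remains to bound the singular values when $j\geqslant1$.

Let $z$ be dual feasible with $|z_i|=1$ for some $i\in I$, and let $y':=y+tz_ie_i$. By (c), there is a dual solution $\sigma'$ for $y'$ with $|\sigma'_i|\leqslant1-t$. Then $\langle y,z\rangle+t=\langle y',z\rangle\leqslant\langle y',\sigma'\rangle\leqslant\langle y,\sigma\rangle+t(1-t)$, that is,
\begin{equation}
\label{eq:margin}
\langle y,\sigma-z\rangle\geqslant t^2.
\end{equation}
Given $l\notin I$, expand row $l$ of $V$ as $v_l=\sum_{i\in I}\beta_iv_i$, and suppose that $|\beta|_\infty\geqslant1$. Consider
\begin{equation*}
z:=\sigma-\theta\sigma_l\Big(e_l-\sum_{i\in I}\beta_ie_i\Big),
\end{equation*}
where $\theta>0$ is the smallest value at which $|z_i|=1$ for some $i\in I$. Since $\theta\leqslant2/|\beta|_\infty\leqslant2$, the point $z$ is dual feasible. We have $\langle y,\sigma-z\rangle=\langle r,\sigma-z\rangle=\theta|r_l|$ and $|r_l|\leqslant|y|_1\leqslant1/t$. Thus \eqref{eq:margin} gives $|\beta|_\infty\leqslant2/t^3$.

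Consequently, all the entries of $VV_I^{-1}=Q^{(j)}(Q^{(j)}_I)^{-1}$ are at most $2/t^3$ in absolute value. As $Q^{(j)}$ has orthonormal columns, the singular values of $Q^{(j)}_I$ are at least $t^3/(2n)$. Conditions (i)--(iii) therefore hold with $\delta=t^3/(2n)=\rho^3/(250n^{10})\geqslant(\rho/n)^{18}$.
\end{proof}

\end{document}
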